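# The Optimal Uniform Convergence Order at the Center-Lipschitz Solvability Bound in $L^p$, $2<p<\infty$, for Large Lipschitz Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kantorovich's criterion for Newton's method has been weakened, without losing order two, by combining a center-Lipschitz constant $M_0$ with a restricted Lipschitz constant $M$. The limit of this process is the solvability bound $2M_0s\le1$, where $s$ bounds the first Newton step. This article determines the best error estimate that holds uniformly up to that limit, over all deterministic methods that evaluate the operator and its derivative. In a real $L^p$ space of dimension at least two, with $2<p<\infty$ and $M/M_0$ above a constant depending on $p$, order two is impossible. The optimal order per evaluation is an explicit number $\omega_p$, which takes every value in $(1,2)$ and whose formula changes at $p=4$. Under the same assumptions, the best ratio of quadratic convergence just below the bound is found, up to a constant factor in its logarithm.

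**Keywords:** nonlinear equation; center-Lipschitz condition; order of convergence; lower bound

**MSC:** 65J15; 65H10; 65Y20; 47H06

## 1. Introduction

Let $\mathcal U,\mathcal V$ be real Banach spaces. We consider the equation $\mathcal L(x)=0$, where $\mathcal L$ has values in $\mathcal V$ and is continuously differentiable near the closed ball $D_0=B[x_0,1/M_0]\subset\mathcal U$. The hypotheses are as follows.

(C1) $\mathcal L'(x_0)$ is invertible and $\|\mathcal L'(x_0)^{-1}\mathcal L(x_0)\|\le s$.

(C2) $\|\mathcal L'(x_0)^{-1}(\mathcal L'(x)-\mathcal L'(x_0))\|\le M_0\|x-x_0\|$ on $D_0$.

(C3) $\|\mathcal L'(x_0)^{-1}(\mathcal L'(x)-\mathcal L'(y))\|\le M\|x-y\|$ on $D_0$, where $\lambda:=M/M_0\ge1$.

(C4) $2M_0s\le1-\Delta$, where $\Delta\ge0$.

Kantorovich's theorem [1,2] gives convergence of Newton's method (NM) if $2Ms\le1$. Its error bound is quadratic under strict inequality and linear under equality. Argyros, Regmi, Shakhno and Yarmola [3], building on [4], treat weaker criteria such as
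$$\Big(4M_0+\sqrt{M_0M+8M_0^2}+\sqrt{M_0M}\Big)s\le4 .$$
Their aim is to retain estimates of the form $Cq^{2^n}$ and to reduce the ratio of convergence $q$. Criteria for NM that use $M_0$ alone appear in [5,6]. It is also known that (C1), (C2) and (C4) imply solvability; see, for example, [7].

**Example 1.** *Let $\mathcal L(x)=x-x^2/2-(1-\Delta)/2$ and $x_0=0$, so that $M_0=1$. There is no solution for $\Delta<0$, so (C4) cannot be weakened. For $\Delta=0$ the errors of NM are $2^{-n}$. For $0<\Delta<1$ its ratio of convergence is $(1-\sqrt\Delta)/(1+\sqrt\Delta)$.*

This example limits NM only. We ask how far the order and the ratio can be improved under (C1)–(C4) by *any* method that uses the same information.

The substitution $F(x)=M_0\mathcal L'(x_0)^{-1}\mathcal L(x_0+x/M_0)$ leads to the class $\mathcal F(\lambda,\Delta)$ of $C^1$ operators that satisfy, on the closed unit ball $B$ of $\mathcal U$,
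$$\|F(0)\|\le\frac{1-\Delta}2,\qquad\|F'(x)-I\|\le\|x\|,\qquad\|F'(x)-F'(y)\|\le\lambda\|x-y\|.\tag1$$
Each has exactly one zero $x^*$ in $B$ (Lemma 2).

A *method* is a deterministic rule that knows $F(0)$, evaluates the pair $(F,F')$ at adaptively chosen points of $B$, and returns an approximation to $x^*$. Only evaluations are counted. Let $N(\varepsilon,\Delta)$ be the least number of evaluations that guarantees an error of at most $\varepsilon$ on $\mathcal F(\lambda,\Delta)$. Let $e_n(\Delta)$ be the infimum of the worst-case errors of methods with $n$ evaluations.

For $2<p<\infty$ define
$$\mu_p=\begin{cases}\dfrac14\left(3+\sqrt{\dfrac{p+14}{p-2}}\right),&p\le4,\\[3mm]\dfrac{p-1}{p-2},&p\ge4,\end{cases}\qquad\nu_p=\frac{\ln2}{\ln\mu_p},\qquad\omega_p=2^{1/(1+\nu_p)},\tag2$$
and
$$N_p(\varepsilon,\Delta)=\log_2\ln\frac1\varepsilon+\nu_p\log_2\ln\frac1{\varepsilon+\Delta}.$$
The space $\mathcal U$ is *$p$-uniformly convex* if, for some $c_{\mathcal U}>0$,
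$$\|(x+y)/2\|\le1-c_{\mathcal U}\|x-y\|^p\qquad(x,y\in B).\tag3$$
Every $L^p$ space with $p\ge2$ has this property, by Clarkson's inequality [8].

**Theorem 1.** *Let $2<p<\infty$, $\varepsilon>0$ and $\Delta\ge0$.*

*(i) Suppose that $\mathcal U$ is $p$-uniformly convex, $\lambda\ge1$ and $\varepsilon+\Delta\le1/8$. Then $N(\varepsilon,\Delta)\le N_p(\varepsilon,\Delta)+C$, where $C$ depends only on $p$, $\lambda$ and $c_{\mathcal U}$.*

*(ii) There are positive constants $\lambda_p,\Delta_p,C_p$, depending only on $p$, with the following property. If $\mathcal U$ is a real $L^p$ space of dimension at least two, $\lambda\ge\lambda_p$ and $\varepsilon+\Delta\le\Delta_p$, then $N(\varepsilon,\Delta)\ge N_p(\varepsilon,\Delta)-C_p$.*

We write $\asymp$ for equality up to positive constant factors.

**Corollary 1.** *Let $\mathcal U$ and $\lambda$ be as in part (ii). Then*
$$\ln\frac1{e_n(0)}\asymp\omega_p^{\,n},\qquad\ln\frac1{e_n(\Delta)}\asymp\frac{2^n}{(\ln(1/\Delta))^{\nu_p}}\quad(0<\Delta\le\Delta_p/2)$$
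*for $n\ge n_0(\Delta)$, with constant factors depending only on $p$ and $\lambda$.*

In this setting, therefore, no method with one evaluation per step has an estimate $Cq^{2^n}$, $q<1$, on the whole class $2M_0s\le1$. The best order is exactly $\omega_p$. With a small margin $\Delta>0$, the best ratio satisfies $1-q\asymp(\ln(1/\Delta))^{-\nu_p}$, compared with $1-q\asymp\sqrt\Delta$ for NM in Example 1.

Acceleration of NM near singular solutions is a classical subject [9]. Recently, Karapetyants, Kolmogorov and Zapata [10] obtained superlinear convergence from values and Jacobians near a corank-one zero of a fixed analytic system. Our upper bound also extrapolates along a homotopy curve, but it is uniform over (1) and assumes neither analyticity nor a bound on the corank.

Adversary arguments and lower bounds of size $\log\log(1/\varepsilon)$ go back to Nemirovsky and Yudin [11]. Later bounds for methods using higher derivatives [12,13] concern Euclidean spaces of large dimension and other problem classes. Our examples lie in the plane. They use the standard fact that resolvents of accretive operators are nonexpansive [14]. We know of no earlier determination of an optimal order strictly between one and two under (C1)–(C4).

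Section 2 contains auxiliary estimates. Sections 3 and 4 prove the two parts of Theorem 1. Numerical values and conclusions are given in Sections 5 and 6.

## 2. Majorizations

Set
$$\beta=\frac2p,\qquad\gamma=1-\beta,\qquad\theta=\frac1{\mu_p},\qquad\kappa=\frac\theta{2-\theta}.$$

**Lemma 1.** *We have $2\kappa-\theta=\kappa\theta$ and $\theta^2\le\kappa<\theta<1$. Moreover,*
$$\gamma\le\kappa,\qquad\frac\gamma\beta(1-\theta)\le\kappa\theta.\tag4$$
*The first relation in (4) is an equality for $p\ge4$, and the second is an equality for $p\le4$.*

**Proof.** The first assertions follow from $0<\theta<1$. The second relation in (4) is equivalent to $f(\kappa)\ge0$, where $f(t)=4t^2-(p-2)(1-t)$. This function increases for $t\ge0$, and $f(\gamma)=2\gamma(2\gamma-1)$. For $p\ge4$, (2) gives $\kappa=\gamma\ge1/2$. For $p\le4$, it gives $(\mu_p-1)(2\mu_p-1)=2/(p-2)$, which means $f(\kappa)=0$. In that case $f(\gamma)\le0$, so $\gamma\le\kappa$. □

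In this section and the next, $F\in\mathcal F(\lambda,\Delta)$ and $\mathcal U$ satisfies (3). The letter $C$ denotes constants depending only on $p,\lambda,c_{\mathcal U}$. Put $w(x)=1-\|x\|$, $G=I-F$ and $g=-2F(0)\in B$. Integration of (1) gives
$$\|G(x)-G(y)\|\le\tfrac12(\|x\|+\|y\|)\|x-y\|.$$
This and the Neumann series yield
$$\|F(x)-F(y)\|\ge\frac{w(x)+w(y)}2\|x-y\|,\qquad\|F'(x)^{-1}\|\le\frac1{w(x)}\ \text{ if }w(x)>0.\tag5$$

**Lemma 2.** *For $0\le\tau\le1$, the equation $F(x)=\tau^2F(0)$ has a unique solution $x(\tau)\in B$. With $x^*=x(0)$,*
$$w(x(\tau))\ge\max\{\tau,\sqrt\Delta\},\qquad\|x(\tau)-x(\sigma)\|\le|\tau-\sigma|,\tag6$$
$$\|x-x^*\|\le4\|F(x)\|^{1/2}\qquad(x\in B).\tag7$$

**Proof.** Let $\tau>0$, $h=(1-\tau^2)(1-\Delta)/2$ and $r=1-\sqrt{1-2h}$. Since $h+r^2/2=r<1$, the map $G+\tau^2F(0)$ is a contraction of $B[0,r]$ into itself. This gives $x(\tau)$ and the first bound in (6). Uniqueness and the second bound follow from (5). Letting $\tau\to0$ produces a zero $x^*$ satisfying (6).

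By (5) and (6), $\|x-x^*\|\le2\tau+2\|F(x)\|/\tau$ for $0<\tau\le1$. Minimizing over $\tau$ proves (7) when $\|F(x)\|\le1$, and otherwise (7) is trivial. In particular, the zero is unique. □

Put $u=w(x^*)$. This number is not known to the method. When it is small, the curve $x(\tau)$ is nearly straight.

**Lemma 3.** *For $0<\tau\le1$,*
$$\|x(\tau)+\tau g-x^*\|\le C\tau^\gamma u^\beta.\tag8$$

**Proof.** The left side is at most $2\tau$, so we may assume $u<\tau$. Choose a functional $\ell$ of norm one with $\ell(x^*)=1-u$. From $x^*=g/2+G(x^*)-G(0)$ we obtain
$$\ell(g)\ge2(1-u)-(1-u)^2=1-u^2.$$
Let $w=w(x(\tau))\ge\tau$ and $m=\tau^2/(w+u)\le\tau$. By (5), the vector $\xi=(x^*-x(\tau))/m$ lies in $B$. Also,
$$\ell(\xi)\ge\frac{w-u}m=\frac{w^2-u^2}{\tau^2}\ge1-\frac{u^2}{\tau^2}.$$
Hence (3) gives $\|\xi-g\|\le C(u/\tau)^\beta$. Since $\ell(\xi)\le1$, we have $m\ge w-u\ge\tau-u$. The left side of (8) is thus at most $m\|\xi-g\|+u\le C\tau^\gamma u^\beta$. □

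**Lemma 4.** *Let $y\in B$, $0<\sigma\le1$ and $\eta=\|y-x(\sigma)\|$. One evaluation at $y$ determines a number $E(y)\asymp\|y-x^*\|$. It also determines a number $d\ge0$ and a point $z'$ such that*
$$d\le C\eta,\qquad\|z'-x^*\|\le C\min\{d,d^2/\sigma\}+C\sigma^\gamma u^\beta.\tag9$$

**Proof.** Define
$$E(y)=\inf_{x\in B}\Big(\|x-y\|+\|F(y)+F'(y)(x-y)\|^{1/2}\Big).$$
The Taylor remainder has norm at most $\lambda\|x-y\|^2/2$. The choice $x=x^*$ therefore gives $E(y)\le C\|y-x^*\|$. Applying (7) to an arbitrary $x\in B$ gives the reverse estimate.

If $w(y)\ge\sigma/2$, let $h=F'(y)^{-1}(F(y)-\sigma^2F(0))$. By (5),
$$\|y-h-x(\sigma)\|\le\lambda\eta^2/\sigma.\tag{10}$$

Suppose first that $w(y)\ge\sigma/2$ and $\|h\|\le\sigma/(8\lambda)$. The ball $B[y,2\|h\|]$ lies in $B$, and $F'(y)^{-1}F'$ has Lipschitz constant $K=2\lambda/\sigma$ on it. Since $2K\|h\|\le1$, Kantorovich's theorem places a zero of $F-\sigma^2F(0)$ in this ball. Thus $\eta\le2\|h\|$, and (10) then gives $\|h\|\le2\eta$. By (8) and (10), $d=\|h\|$ and $z'=y-h+\sigma g$ satisfy (9).

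Otherwise $\eta>\sigma/(16\lambda)$, because the opposite inequality implies the first case by (6) and (10). Take $d=E(y)+\sigma$ and $z'=y$. Then $\sigma\le d\le C(\eta+\sigma)\le C\eta$ and $\|z'-x^*\|\le Cd$. □

## 3. Semi-Local Convergence

**Proof of Theorem 1(i).** Let $\bar u=\max\{u,\varepsilon\}$. Radial projection onto $B$ at most doubles the distance to any point of $B$. The method has three stages.

*Stage 1: reaching distance $C\bar u$.* We maintain a point $z$ and known numbers $v,T$ with
$$0<v\le\bar u,\qquad T\ge0,\qquad\|z-x^*\|\le ve^{\kappa T}+(ve^T)^\gamma u^\beta.\tag{11}$$
Since $x(1)=0$, (8) gives $\|g-x^*\|\le Cu^\beta$. Also $u\ge\sqrt\Delta$. Hence (11) holds initially with $z=g$, $v=\max\{\varepsilon,\Delta\}$ and $T=\ln(1/v)+C$. We show that one evaluation replaces $T$ by $\theta T+C$.

Put $\sigma=ve^{\theta T}$. If $\sigma\ge1$, it suffices to take $z'=g$ and $v'=v$. Otherwise, apply Lemma 4 at the radial projection $y$ of $z-\sigma g$. By (8), (9) and (11), for a fixed constant $C_1$,
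$$d\le C_1\max\{ve^{\kappa T},(ve^T)^\gamma u^\beta\}.\tag{12}$$
Let $t\ge\kappa T$ be the least number with $d\le C_1ve^t$. Define
$$v'=v\ \text{ if }t=\kappa T,\qquad v'=ve^{(t-\gamma T)/\beta}\ \text{ if }t>\kappa T.$$
In the second case, (4) and (12) give $v\le v'\le u$. We claim that
$$\min\{d,d^2/\sigma\}\le Cv'e^{\kappa\theta T}.\tag{13}$$
For $t=\kappa T$, this follows from $2\kappa-\theta=\kappa\theta$. For $t>\kappa T$, it suffices to bound
$$\min\{t,2t-\theta T\}-(t-\gamma T)/\beta$$
by $\kappa\theta T$. This function of $t$ is affine on $[\kappa T,\theta T]$ and decreasing afterwards. The required bounds at the two endpoints are exactly the two relations (4).

By (9) and (13), condition (11) holds for $z'$, $v'$ and $T'=\theta T+C$. After at most
$$\nu_p\log_2\ln\frac1{\varepsilon+\Delta}+C$$
steps we have $T\le C$, and hence $\|z-x^*\|\le C\bar u$.

*Stage 2: entering the domain of quadratic convergence.* Replace $z$ by its radial projection and evaluate there. Since $|w(z)-u|\le\|z-x^*\|$, the known number $b=E(z)+w(z)+\varepsilon$ satisfies $b/C_2\le\bar u\le C_2b$ for a fixed $C_2$. If $b\le C_2\varepsilon$, return $z$, whose error is at most $C\varepsilon$. Otherwise $u=\bar u$.

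Put $\tau=\min\{1,Kb\}$. Take $y=z-\tau g$ if $\tau<1$, and $y=0$ if $\tau=1$. In the first case, (8) gives $\|y-x(\tau)\|\le C(1+K^\gamma)b$. For a large constant $K$, both cases give
$$\|y-x(\tau)\|\le\tau/(8\lambda).\tag{14}$$
Let $\sigma=\tau/(1+1/(16\lambda))$. By (6) and (14), $\|y-x(\sigma)\|\le\sigma/(4\lambda)$, so $w(y)\ge\sigma/2$. The Newton step (10) then restores (14) with $\sigma$ in place of $\tau$. A bounded number of such steps gives $\tau\le b/(4\lambda C_2)$, and therefore $\|y-x^*\|\le u/(2\lambda)$.

*Stage 3: NM.* Within this distance of $x^*$ we have $w(y)\ge u/2$. A Newton step for $F$ thus has error at most $\lambda\|y-x^*\|^2/u$. After $k$ steps the error is at most $2^{-2^k}$, so $\log_2\ln(1/\varepsilon)+C$ steps suffice.

Running the method with $\varepsilon/C$ in place of $\varepsilon$ completes the proof. □

**Remark 1.** *If (3) holds with exponent two, as it does in Hilbert space, the proof of Lemma 3 gives $\|g-x^*\|\le Cu$. Stage 1 can then be omitted. The second term of $N_p$ is therefore due to the norm.*

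## 4. Lower Bounds

We work in $\mathbb R^2$ with the $\ell^p$ norm. Constants now depend only on $p$. We construct an accretive vector field, show how to move its line of zeros locally, and convert the resulting fields into members of $\mathcal F(\lambda_p,\Delta)$.

Write $j(t)=|t|^{p-2}t$ and $j(\zeta)=(j(\zeta_1),j(\zeta_2))$. For a matrix $S$, put $[S]_\zeta=\langle S\zeta,j(\zeta)\rangle$. If $[S]_\zeta\ge k\|\zeta\|^p$ for all $\zeta$ and some $k>0$, then $\|S^{-1}\|\le1/k$ by Hölder's inequality. For $z=(a,b)$ define
$$r=\sqrt{a^2+b^2},\qquad P=r-a,$$
and, if $z\ne0$,
$$Q=\sqrt{P/r},\qquad\|\zeta\|_z=(Q^p|\zeta_1|^p+|\zeta_2|^p)^{1/p}.$$

**Lemma 5.** *There is a map $\Psi:\mathbb R^2\to\mathbb R^2$, positively homogeneous of degree two, with Lipschitz derivative and $\Psi_1\le0$, such that*
$$\Psi(a,b)=(-|b|^pa^{2-p},\,pab)\qquad(a>0,\ |b|\le a),\tag{15}$$
$$[\Psi'(z)]_\zeta\ge cr\|\zeta\|_z^p,\qquad|\langle\partial_b\Psi(z),j(\zeta)\rangle|\le Cr\|\zeta\|_z^{p-1}\qquad(z\ne0),\tag{16}$$
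*where $c>0$.*

**Proof.** Let $\Psi^0$ be given by formula (15) on the half-plane $a>0$. Differentiation gives
$$[(\Psi^0)']_\zeta=pa\,f(b\zeta_1/a,\zeta_2),\qquad f(\xi,t)=\gamma|\xi|^p-j(\xi)t+\xi j(t)+|t|^p.$$
The function $f$ is even and homogeneous of degree $p$, and $f(0,1)=1$. For $t\le0$ we have $f(1,t)\ge\gamma$, since $|t|^{p-1}\le|t|+|t|^p$. For $t>0$, the weighted arithmetic–geometric mean inequality and Bernoulli's inequality give
$$\gamma+t^{p-1}\ge(p-1)p^{-(p-2)/(p-1)}t\ge t,$$
so $f(1,t)\ge t^p$. By compactness, $f(\xi,t)\ge c(|\xi|^p+|t|^p)$.

Multiply $\Psi^0$ by a smooth nonnegative function of $b/a$ that equals one for $|b|\le3a$ and zero for $|b|\ge4a$. Extend the product by zero, and define $\Psi$ by adding
$$K\sum_{k=1}^2\sum_\pm(\pm b-ka)_+^2\,(-k^{p-1},\pm1).$$
Each summand contributes to $[\Psi']_\zeta$ the nonnegative quantity
$$2K(\pm b-ka)_+(\pm\zeta_2-k\zeta_1)\big(j(\pm\zeta_2)-j(k\zeta_1)\big).$$
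On the compact set where $r=\|\zeta\|=1$ and $|b|\ge3a$, the sum of these quantities is positive. For large $K$, $[\Psi']_\zeta$ is therefore positive there.

We have $Q\asymp|b|/a$ and $r\asymp a$ when $|b|\le3a$, while $Q\asymp1$ when $|b|\ge a$. Both estimates (16) now follow from the formulas above and homogeneity. Finally, $\Psi'$ is homogeneous of degree one and locally Lipschitz away from the origin, so it is Lipschitz. □

For $0<\delta\le\rho$, define the parabolic cell
$$R(\delta,\rho)=\{(a,b):a<\rho,\ P<\delta\}.$$
On this cell $r<2\rho$. Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $(-\infty,1/2]$ and $\chi=0$ on $[3/4,\infty)$. We shall consider $C^1$ fields $A$ with
$$A_1\le0,\qquad\operatorname{Lip}(A')\le C_0,\qquad[A'(a,b)]_\zeta\ge c_0|a||\zeta_2|^p.\tag{17}$$

**Lemma 6.** *There are $c_0,C_0>0$ and $0<\alpha\le1/16$ such that $\Psi$ satisfies (17) and the following holds. Let $0<\delta\le\rho$, $0<q\le1$ and $h=\pm\alpha q^2\delta$. Then there is a field $\tilde\Psi$ satisfying (17) such that:*

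*(i) $\tilde\Psi=\Psi$ outside a compact subset of $R(\delta,\rho)$, and $\|\tilde\Psi-\Psi\|\le C_0\rho|h|$ everywhere;*

*(ii) $\tilde\Psi(a,b)=\Psi(a,b-h)-(\alpha q^2\delta^p\rho^{2-p},0)$ on $R(\delta/2,(1-q/2)\rho)$.*

**Proof.** Put $\chi_q(t)=q^2\chi(1+(t-1)/q)$. Its first two derivatives are bounded independently of $q$. Define
$$\psi(z)=\chi_q(a/\rho)\chi(P/\delta),\qquad\tilde z=(a,\,b\mp\alpha\delta\psi(z)),$$
$$\tilde\Psi(z)=\Psi(\tilde z)-(\alpha\delta^p\rho^{2-p}\psi(z),0).$$
Assertions (i) and (ii), and the sign of $\tilde\Psi_1$, follow directly. Where $\psi$ is locally constant, the other bounds in (17) hold locally by Lemma 5.

Any remaining point lies in $R(\delta,\rho)$ and has $a\ge\rho/2$ or $P\ge\delta/2$. Thus $\delta/4\le r\le2\rho$ and $r(\tilde z)\asymp r$. Put $m=\|\zeta\|_{\tilde z}$. Since $\partial_aP=-Q^2$ and $|\partial_bP|\le\sqrt2\,Q$, we can write
$$\psi'\zeta=-k\zeta_1/\rho+l,\qquad0\le k\le C,\qquad|l|\le CQm/\delta.$$
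Here $l$ comes from differentiating $\chi(P/\delta)$. It vanishes unless $\delta/2\le P\le\delta$, and in that range $Q(\tilde z)\asymp Q\asymp\sqrt{\delta/r}$. Now
$$[\tilde\Psi'(z)]_\zeta=[\Psi'(\tilde z)]_\zeta\mp\alpha\delta(\psi'\zeta)\langle\partial_b\Psi(\tilde z),j(\zeta)\rangle-\alpha\delta^p\rho^{2-p}(\psi'\zeta)j(\zeta_1).$$

If $l\ne0$, then $|\zeta_1|\le Cm/Q$ and $Q\ge c\delta/\rho$. By (16), the terms containing $l$ have total absolute value at most
$$C\alpha\big(r+\delta^{p-1}\rho^{2-p}Q^{2-p}\big)m^p\le C\alpha rm^p.$$
With $t=\delta|\zeta_1|/\rho$, the terms containing $k$ have sum at least
$$\alpha k(\rho t^p-Crtm^{p-1})\ge-C\alpha rm^p,$$
by Young's inequality and $\rho\ge r/2$. Hence $[\tilde\Psi']_\zeta\ge(c-C\alpha)rm^p$. The last bound in (17) follows for small $\alpha$.

At the same points, $\|P'\|\le C\sqrt{\delta/r}$ and $\|P''\|\le C/r$. Consequently, $\|\psi'\|\le C(\delta r)^{-1/2}$ and $\|\psi''\|\le C(\delta r)^{-1}$. The local Lipschitz constant of $\tilde\Psi'$ is therefore at most
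$$C(1+\delta\|\psi'\|)^2+C(r\delta+\delta^2)\|\psi''\|\le C.$$
A uniform local bound on the plane is also a global one. □

Call $A$ *admissible* if it satisfies (17) and equals $\Psi$ for $a\ge1/4$. Let $\varphi(a)=1-\sqrt{1-2a}$ on $[0,15/32]$, and extend $\varphi$ affinely on both sides to a $C^1$ function. Then $\varphi'$ is Lipschitz and nondecreasing, and $0\le\varphi'(a)-1\le C|a|$. Also, $\varphi^{-1}(\xi)=\xi-\xi^2/2$ for $0\le\xi\le3/4$.

**Lemma 7.** *There are constants $L,\lambda_p$ such that, for every admissible $A$, the map*
$$H(a,b)=(\varphi(a),b)+LA(a,b)$$
*is a diffeomorphism of the plane with nonexpansive inverse $J$. For $0\le\Delta\le1/8$ and $x=(\xi,y)$, put*
$$G(x)=\chi(\xi)J(x)+(1-\chi(\xi))(\xi-\xi^2/2,0),\qquad F_A(x)=x-G(x)-(\Delta/2,0).$$
*With $x_0=(1,0)$, the map $F_A(x_0+\cdot)$ belongs to $\mathcal F(\lambda_p,\Delta)$. The zero of $F_A$ in $B[x_0,1]$ is a fixed point of $J+(\Delta/2,0)$.*

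**Proof.** For large $L$, (17) gives $[H']_\zeta\ge\varphi'(a)\|\zeta\|^p$. Hence $\|(H')^{-1}\|\le1/\varphi'(a)\le1$. By Hadamard's theorem [15], a $C^1$ self-map of $\mathbb R^2$ with uniformly bounded inverse derivative is a diffeomorphism. Thus $J$ exists and is nonexpansive, and $\operatorname{Lip}(J')\le\operatorname{Lip}(H')$.

Since $J(1/2,0)=(3/8,0)$, the maps $J$ are uniformly bounded on $B[x_0,1]$. Once $L$ is fixed, $G'$ therefore has a Lipschitz constant $\lambda_p$ there that is independent of $A$. Also, $F_A(x_0)=((1-\Delta)/2,0)$. It remains to check that $\|G'(x)\|\le\|x-x_0\|$ on the ball. This is clear for $\xi\ge3/4$.

Let $0\le\xi\le3/4$ and $(a,b)=J(x)$. Since $A_1\le0$, we have $a\ge\varphi^{-1}(\xi)$. Therefore $\|J'(x)\|\le1-\xi$, which settles the case $\xi\le1/2$.

Now let $1/2\le\xi\le3/4$ and $|y|\le1$. Then $3/8\le a\le2$, so $A=\Psi$ near $(a,b)$. From $y=b+L\Psi_2(a,b)$, $\Psi_2(a,0)=0$ and $\partial_b\Psi_2\ge c_0a$, we obtain $|b|\le C/L$. For large $L$, (15) applies and gives
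$$b=\frac y{1+pLa},\qquad\xi=\varphi(a)-|y|^pk(a),\qquad k(a)=\frac{La^{2-p}}{(1+pLa)^p}.$$
Both $k$ and $k'$ are $O(1/L)$. In particular, $a-\varphi^{-1}(\xi)=O(|y|^p/L)$ and $b=O(|y|/L)$. Implicit differentiation then yields
$$G'(x)=\begin{pmatrix}1-\xi&0\\0&0\end{pmatrix}+\frac1L\begin{pmatrix}O(|y|^p)&O(|y|^{p-1})\\O(|y|)&O(1)\end{pmatrix},$$
with constants independent of $L$.

Put $m=|y\zeta_1|+|\zeta_2|$. The components of $G'\zeta$ are bounded by $(1-\xi)|\zeta_1|+C|y|^{p-1}m/L$ and $Cm/L$, respectively. Since $1-\xi\ge1/4$, for large $L$ we get
$$\|G'\zeta\|^p\le(1-\xi)^p|\zeta_1|^p+Cm^p/L\le\big((1-\xi)^p+|y|^p\big)\|\zeta\|^p,$$
as required.

Finally, for $\xi\ge1/2$, the first component of $F_A$ is $(\xi^2-\Delta)/2+O(1/L)>0$. So the zero lies where $G=J$. □

Fix $L$, and choose $0<\rho_0\le1/4$ with $LC_0\rho_0\le1/2$. We now answer the evaluations of a method while postponing the final choice of $A$.

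A *state with parameters* $(\delta,\rho,W)$, where $0<\delta\le\rho\le\rho_0$ and $W\ge0$, consists of an admissible $A$ and a cell $\Omega=(0,b_0)+R(\delta,\rho)$ with two properties:

- $A(a,b)=\Psi(a,b-b_0)-(W,0)$ on $\Omega$.
- At each earlier evaluation point $x$, the answer given was $(F_A(x),F_A'(x))$, and $J(x)\notin\Omega$.

We may always decrease $\delta$ and $\rho$, subject to $\delta\le\rho$.

**Lemma 8.** *Consider a state with parameters $(\delta,\rho,W)$, and put $\alpha_1=\alpha^2/20$.*

*(i) Let $\delta\le\sigma\le\rho$ and $0<q\le1$. Any further evaluation can be answered so that the new state has one of the following sets of parameters:*

*(a) $(\delta,\sigma,W)$;*

*(b) $(\alpha_1q^4\delta^2/\sigma,\ (1-q/2)\rho,\ W')$, where $W'\le W+q^2\delta^p\rho^{2-p}$.*

*(ii) Suppose that $2L(W+\delta^2)+\Delta<\rho^2/4$. Then every output has error at least $\alpha\delta$ for some admissible field consistent with all the answers.*

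**Proof.** Replace $A$ on $\Omega$ by $\tilde\Psi(a,b-b_0)-(W,0)$, with $\tilde\Psi$ from Lemma 6. The new field is admissible. Denote its associated maps by $\tilde H,\tilde J$, and put $W'=W+\alpha q^2\delta^p\rho^{2-p}$.

The change is compactly supported in $\Omega$. Hence $\tilde J=J$ near every earlier evaluation point, and the earlier answers remain valid. Since $\tilde J$ is nonexpansive,
$$\|\tilde J(x)-J(x)\|\le\|H(J(x))-\tilde H(J(x))\|\le|h|/2.\tag{18}$$

(i) Let $x$ be the new point and $(a,b)=J(x)$. If $a\ge\sigma$, keep $A$ and decrease $\rho$ to $\sigma$. This gives (a).

Otherwise make the replacement, with the sign of $h$ chosen so that $|b-b_0-h|\ge|h|$. By (18), $(a',b')=\tilde J(x)$ satisfies $a'\le2\sigma$ and $|b'-b_0-h|\ge|h|/2$. The function $P$ is nonincreasing in $a$ and increasing in $|b|$, so
$$P(a',b'-b_0-h)\ge P(2\sigma,|h|/2)\ge\frac{h^2}{20\sigma}=:\delta'.$$
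Thus $\tilde J(x)$ lies outside the cell $(0,b_0+h)+R(\delta',(1-q/2)\rho)$. Since $\delta'+|h|\le\delta/2$, this cell is contained in the part of $\Omega$ where Lemma 6(ii) applies. This gives (b).

(ii) Make the replacement with $q=1$ and either sign. Then $0<W'\le W+\delta^2$. Since $\varphi(a)-a\ge a^2/2$ on $[0,1/4]$, the equation
$$\varphi(a)-a=LW'+\Delta/2$$
has a solution $a^*\in(0,\rho/2)$. By Lemma 6(ii), the point $z=(a^*,b_0+h)$ satisfies $\tilde H(z)=z+(\Delta/2,0)$. Hence $x=z+(\Delta/2,0)$ is a fixed point of $\tilde J+(\Delta/2,0)$.

We have $\|\tilde J'\|\le1$ everywhere and $\|\tilde J'(x)\|\le1/\varphi'(a^*)<1$. Integration along a segment excludes a second fixed point. By Lemma 7, $x$ is the zero of the corresponding operator. The two signs give zeros at distance $2\alpha\delta$, and (ii) follows. □

**Proof of Theorem 1(ii).** First let $\mathcal U$ be the plane. Put $v_0=\sqrt{\varepsilon+\Delta}$ and $K=4\sqrt{6L+2}$. Say that a state has *level* $(v,T)$ if $v\ge v_0$, $W\le v^2$, and one of the following holds:

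(I) $\delta\ge ve^{\kappa T}$ and $\rho\ge ve^{\kappa T/\gamma}$;

(II) $p<4$, $\delta\ge ve^{\theta T}$ and $\rho\ge ve^T$.

Start with $A=\Psi$, $b_0=W=0$ and $\delta=\rho=\rho_0$. This state has type (I) and level $(v_0,T_0)$, where $T_0=(\gamma/\kappa)\ln(\rho_0/v_0)$.

*First phase.* Given a level with $T\ge0$, decrease $\delta$ and $\rho$ until the two inequalities of its type are equalities. Apply Lemma 8(i) with $q=1$ and $\sigma=ve^{\theta T}$. Lemma 1 ensures that $\delta\le\sigma\le\rho$.

In each of the four cases below, the new parameters satisfy the inequalities of one type at $(v',\theta T)$, up to the fixed factors $\alpha_1$ and $1/2$. In the first three cases $v'=v$.

- *Type (I), outcome (a).* Here $\delta'=ve^{\kappa T}$ and $\rho'=ve^{\theta T}$. For $p\ge4$ we obtain type (I), since $\kappa=\gamma$. For $p<4$ we obtain type (II), since $\kappa\ge\theta^2$.
- *Type (I), outcome (b).* Here $\delta^p\rho^{2-p}=v^2$, $\delta'=\alpha_1ve^{\kappa\theta T}$ and $\rho'=\rho/2$. We obtain type (I).
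- *Type (II), outcome (a).* Here $\delta'=\rho'=ve^{\theta T}$. We obtain type (II).
- *Type (II), outcome (b).* Put $v'=(\delta^p\rho^{2-p})^{1/2}$. Equality in the second relation of (4) gives
$$\delta/v'=(\rho/\delta)^{\gamma/\beta}=e^{\kappa\theta T},\qquad\rho/v'=e^{\kappa\theta T/\gamma},\qquad v'=ve^{(1-\kappa)\theta T}\ge v.$$
Since $\delta'=\alpha_1\delta$ and $\rho'=\rho/2$, we obtain type (I).

In all cases $W'\le2v'^2$. Hence the new state has level $(2v',\theta T-C_3)$ for a fixed $C_3$. Let $k$ be the largest integer with
$$\theta^kT_0-\frac{C_3}{1-\theta}\ge\frac{\ln K}\kappa.$$
If $\Delta_p\le1/8$ is small enough, then $k\ge0$ and
$$k\ge\nu_p\log_2\ln\frac1{\varepsilon+\Delta}-C.\tag{19}$$
Through the first $k$ evaluations, $T$ stays at least $(\ln K)/\kappa$. So they end in a state with $\rho\ge\delta\ge Kv$, $W\le v^2$ and $v\ge v_0$.

*Second phase.* Decrease the parameters to $\delta=v$ and $\rho=Kv$. Answer the $i$-th further evaluation by Lemma 8(i), with $\sigma$ equal to the current $\rho$ and $q=2^{-i}$. Throughout this phase,
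$$Kv/2\le\rho\le Kv,\qquad\delta\le v,\qquad W\le2v^2.$$
Since $\Delta\le v^2$, the choice of $K$ guarantees the hypothesis of Lemma 8(ii).

Let $\delta_i$ be the value of $\delta$ after $i$ such evaluations. The numbers $t_i=\ln(Kv/\delta_i)$ satisfy $t_0=\ln K$ and $t_i\le2t_{i-1}+Ci$, so $t_i\le C2^i$. A method that stops early can be given dummy evaluations. Therefore every method with at most $k+i$ evaluations has worst-case error at least
$$\alpha\delta_i\ge\sqrt\varepsilon\,e^{-C2^i}.$$
For small $\Delta_p$, this exceeds $\varepsilon$ for some nonnegative integer $i\ge\log_2\ln(1/\varepsilon)-C$. Together with (19), this proves the theorem in the plane.

In any $L^p$ space of dimension at least two, two disjointly supported unit vectors $f_1,f_2$ span an isometric copy of this plane. The projection $\Pi x=\sum_i\big(\int x\,j(f_i)\big)f_i$ has norm one. A planar member $F$ of $\mathcal F(\lambda,\Delta)$ extends to
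$$x\mapsto x-\Pi x+F(\Pi x),$$
which satisfies (1) and has the same zero. Each evaluation of the extension requires one evaluation of $F$, and projecting the output does not increase the error. The lower bound therefore transfers. □

**Proof of Corollary 1.** Theorem 1 shows that $e_n=e_n(\Delta)$ is positive and tends to zero. We have $N(\varepsilon,\Delta)\le n$ for $\varepsilon>e_n$, and $N(\varepsilon,\Delta)>n$ for $\varepsilon<e_n$. Hence $|n-N_p(e_n,\Delta)|\le C$ for large $n$. Equivalently,
$$2^n\asymp\ln\frac1{e_n}\left(\ln\frac1{e_n+\Delta}\right)^{\nu_p}.$$
Setting $\Delta=0$ gives the first assertion. The second follows once $e_n\le\Delta$. □

**Remark 2.** *The operators in Lemma 8(ii) have an invertible derivative at the solution. For each of them, NM is locally quadratic. The loss of order concerns estimates that hold uniformly over the class.*

## 5. Numerical Values

Table 1 evaluates the constants (2). The order $\omega_p$ decreases continuously from $2$ to $1$ as $p$ runs through $(2,\infty)$. Thus every number between one and two is the optimal uniform order for some norm on the plane and all large $\lambda$. For instance, $\omega_{8/3}=\sqrt2$.

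**Table 1.** The exponent $\nu_p$ and the optimal order $\omega_p$, rounded.

| $p$ | 2.5 | 8/3 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|---|
| $\mu_p$ | 2.186 | 2 | 1.781 | 1.5 | 1.25 | 1.125 |
| $\nu_p$ | 0.886 | 1 | 1.201 | 1.710 | 3.106 | 5.885 |
| $\omega_p$ | 1.444 | 1.414 | 1.370 | 1.292 | 1.184 | 1.106 |

## 6. Conclusions

In real $L^p$ spaces of dimension at least two, with $2<p<\infty$ and $M/M_0\ge\lambda_p$, the number of evaluations needed near the solvability bound has been determined up to an additive constant. The quadratic estimates of [3] cannot be extended uniformly to that bound, even if NM is replaced by an arbitrary deterministic method with the same information.

The constant $\lambda_p$ has not been computed, and the lower bound makes no assertion for smaller ratios $M/M_0$ or for randomized methods. The matching method uses the target accuracy and is optimal only in its number of evaluations.
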